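# Hardness of Learning Halfspaces at Nearly Optimal Noise and Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guruswami and Raghavendra proved that, for all constants $\varepsilon,\delta>0$, it is NP-hard to find a halfspace that agrees with a $1/2+\delta$ fraction of given examples from $\{0,1\}^n$, even when some halfspace agrees with a $1-\varepsilon$ fraction. We ask how small the noise $\varepsilon$ and the advantage $\delta$ can be made. Sampling and linear programming solve the problem in polynomial time when $\varepsilon=O(\log n)/n$. We show that it is already hard when
$$\varepsilon=2^{O((\log\log n)^2)}/n$$
and $\delta$ is any inverse polynomial, unless 3SAT has randomized subexponential algorithms.

For examples with integer coordinates we find the exact boundary. With $m$ examples, noise $m^{-a}$ and advantage $m^{-b}$, the problem is NP-hard under randomized reductions if $a+b<1$. A new algorithm solves it in randomized polynomial time if $a+b\ge1$. In the hard range, with polynomially related parameters, the optimal running time is $\exp((\varepsilon\min\{n,\delta m\})^{1\pm o(1)})$, provided 3SAT needs nearly exponential time. The lower bounds come from a new reduction to finding sparse solutions of linear equations.

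## 1 Introduction

A consistent system of linear equations is easy to solve, and so is a consistent set of examples for a halfspace. Both tasks survive a little noise. In dimension $n$, about $n$ uncorrupted constraints suffice to find a good solution. If an $\varepsilon$ fraction is corrupted, a random sample of this size is clean with probability $2^{-O(\varepsilon n)}$. So noise $O(\log n)/n$ costs only polynomial time, an idea that goes back at least to Kearns and Li [20].

This paper shows that very little more noise can be tolerated, even by an algorithm that only has to beat guessing by an inverse polynomial. We discuss the two problems in turn. Throughout, $s$ is the number of clauses in a 3SAT formula, and logarithms are to base 2.

### 1.1 Solving linear systems

The problem we need is that of finding a solution with few nonzero coordinates. Over a finite field this is the nearest codeword problem, which in $N$ variables can be approximated within $O(N/\log N)$ [1]. Arora, Babai, Stern and Sweedyk [2] proved quasi-NP-hardness within $2^{\log^{1-\alpha}N}$. Bitansky et al. [7] gave a reduction of linear size with a constant gap.

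Polynomial factors are recent. A report by OpenAI [22] obtained $N^{1/200}$ over $\mathbb F_2$, and Song [23] obtained $N^{1-\alpha}$ for every constant $\alpha>0$. Gao [15] extended Song's theorem to all fixed finite fields, with $N=s^{O(1/\alpha^2)}$. These proofs use arithmetic in positive characteristic, while learning halfspaces calls for hardness over the reals.

Theorem 7.1 gives a deterministic reduction that achieves any gap $G$ with only slightly more than $sG$ variables. It is sound over every field, and even against approximate solutions modulo 1. In subexponential time it reaches the gap $N/2^{O((\log\log N)^2)}$.

### 1.2 Halfspace learning

Write HS-MA$(1-\varepsilon,1/2+\delta)$ for the problem of distinguishing agreement $1-\varepsilon$ from agreement below $1/2+\delta$ on the hypercube. Guruswami and Raghavendra [18] proved it NP-hard for constant $\varepsilon,\delta$, and quasi-NP-hard for inverse polylogarithmic $\varepsilon,\delta$. Independently, Feldman, Gopalan, Khot and Ponnuswami [13] treated rational examples, where they reached $\varepsilon=\delta=2^{-\Omega(\sqrt{\log n})}$ under quasi-polynomial reductions.

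Later work at constant noise restricted the target to a monomial [14], or let the learner output a polynomial threshold function [6]. Daniely [9] and Tiegel [24] rule out arbitrary hypotheses under average-case and lattice assumptions. Diakonikolas, Kane and Manurangsi [10] give running time lower bounds for proper learning with a margin.

Our main result, Theorem 9.1, is a randomized reduction from 3SAT to HS-MA$(1-\varepsilon,1/2+\delta)$ with
$$n=\frac{sQ}{\varepsilon}\ \text{ coordinates}\qquad\text{and}\qquad m=\frac{sQ}{\varepsilon\delta^2}\ \text{ examples}.$$
With $\lambda=\log(nm)$, the overhead is $Q=2^{O(\log^2\lambda+\sqrt{\log s}\,\log^{3/2}\lambda)}$. If integer coordinates are allowed, $m=sQ/(\varepsilon\delta)$ examples suffice. This has two consequences.

- **The noise threshold on the hypercube.** Suppose 3SAT needs randomized time $2^{s^{\Omega(1)}}$. Then the problem is hard at noise $2^{O((\log\log n)^2)}/n$ and advantage $n^{-A}$, for every constant $A$ (Corollary 9.2).
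- **The tradeoff between noise and advantage.** Appendix A gives an algorithm that runs in time $m^{O(\varepsilon\delta m)}$ times a polynomial, in any dimension. For integer examples and polynomially related parameters, the reduction matches the better of this algorithm and the sampling algorithm. In particular, hardness begins exactly when $\varepsilon\min\{n,\delta m\}$ becomes a positive power of $m$ (Corollary 9.3).

The results have three limitations. The last step of the reduction is randomized, whereas [18] is deterministic. The range between $\log n/n$ and $2^{O((\log\log n)^2)}/n$ remains open. Finally, on the hypercube our upper and lower bounds on running time match only when $m\ge n/\delta^2$.

## 2 Preliminaries

**Definition 2.1.** An instance of HS-MA$(1-\varepsilon,1/2+\delta)$ consists of disjoint multisets of positive and negative examples in $\{0,1\}^n$, with $m$ examples in all. The task is to distinguish two cases:

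- Some halfspace labels at least $(1-\varepsilon)m$ examples correctly.
- Every halfspace labels fewer than $(1/2+\delta)m$ examples correctly.

HS-MA$_{\mathbb Z}$ is the same problem with examples in $\mathbb Z^n$.

We use the following known results.

**Theorem 2.2 (Dinur [11]).** A formula with $s$ clauses can be mapped in polynomial time to $s(\log s)^{O(1)}$ constraints. Each constraint is on two variables over a fixed alphabet, and each variable occurs $O(1)$ times. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates an $\Omega(1)$ fraction of them.

**Theorem 2.3 (Kalev and Ta-Shma [19]).** Let $q$ be prime and $15\le b\le r\le q$. View $f\in\mathbb F_q^r$ as a polynomial of degree less than $r$, and put $J_\nu(f)=(f(\nu),f'(\nu),\dots,f^{(b-1)}(\nu))$. For every $Y\subseteq\mathbb F_q^r$,
$$\mathop{\mathbf E}_{\nu\in\mathbb F_q}|J_\nu(Y)|\ \ge\ \Big(1-\frac{r(b+1)(q|Y|)^{1/(b+1)}}{q}\Big)|Y|.$$

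**Fact 2.4 (see [25]).** For a family of sets of VC dimension $v$, each of the following holds with probability $0.99$ over independent samples.

1. With $O(v/\delta^2)$ samples, the frequency of every set is within $\delta$ of its probability.
2. With $O((v/\delta)\log(1/\delta))$ samples, every set of probability at least $\delta$ is hit, and every set of probability at most $\delta/4$ has frequency below $\delta$.

**Parameters.** Let $\Lambda$ be a sufficiently large integer and $\gamma=\Lambda^{-6}$. Let $p\in[\Lambda^{100},2\Lambda^{100}]$ be prime and $\mathbb F=\mathbb F_p$. Section 7 chooses an integer $t\ge20$ with
$$K_0:=p^t\le2^{2\Lambda}.$$
The letter $B$ denotes a bound of the form $2^{\Lambda^{O(1)}}$, which may grow from line to line. All implied constants are absolute.

**Tables.** Fix an abelian group $\mathbb A$ with a translation-invariant metric, and write $\|z\|$ for the distance from $z$ to $0$. We will use $\mathbb R$ and $\mathbb R/\mathbb Z$.

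A *table* on a finite set $X$ is a function $\mu:X\to\mathbb A$. It is *$K$-sparse* if it has at most $K$ nonzero entries. Its *mass* is $\sum_x\mu(x)$, and $\|\mu\|_1=\sum_x\|\mu(x)\|$. Its image under a map $T$ is $(T\mu)(y)=\sum_{T(x)=y}\mu(x)$. Taking an image preserves mass. It increases neither $\|\cdot\|_1$ nor the number of nonzero entries.

**Definition 2.5.** A family of maps $(h_\theta)$ on $X$ is *$\alpha$-lossless* if $\mathbf E_\theta|h_\theta(Y)|\ge(1-\alpha)|Y|$ for all $Y\subseteq X$ with $|Y|\le K_0$.

An element of $Y$ is *isolated* by $h_\theta$ if no other element of $Y$ has the same image. In an $\alpha$-lossless family, the expected fraction of non-isolated elements is at most $2\alpha$. Errors add when families are composed with independent indices. Carrying extra coordinates along unchanged does not increase the error.

**Lemma 2.6.** If $(h_\theta)$ is $\alpha$-lossless on $X$, then applying the same $h_\theta$ to every coordinate of $X^j$ is $(2\alpha\log K_0)$-lossless.

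*Proof.* Arrange $Y\subseteq X^j$ in a prefix tree. At each node, order the children by their numbers of leaves, $w_1\ge w_2\ge\cdots$. A child *loses* if its symbol has the same image as the symbol of an earlier child.

The first child never loses. Among the first $i\ge2$ children, at most $\alpha i\le2\alpha(i-1)$ lose in expectation. Summing by parts, the expected number of leaves below losing children of this node is at most $2\alpha\sum_{i\ge2}w_i$. Each leaf lies below a non-first child at most $\log|Y|$ times. Leaves that lie below no losing child have distinct images. □

**Lemma 2.7.** Let $(h_\theta)$ be $\frac18$-lossless and $\tau>0$. If a $K_0$-sparse table $\mu$ has $w$ entries of norm above $B\tau$, then $h_\theta\mu$ has on average at least $w/2$ entries of norm above $\tau$.

*Proof.* Assume $w\ge1$. For $0\le i\le2\Lambda+1$, let $Y_i$ be the set of entries of norm above $\tau_i=\tau(10K_0)^i$. All these sets have size between $w$ and $K_0$, so $|Y_{i+1}|\ge|Y_i|/2$ for some $i$.

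On average at most $|Y_i|/4$ elements are non-isolated within $Y_i$. So on average at least half of $Y_{i+1}$ is isolated within $Y_i$. Each such element gives an entry of norm above $\tau_{i+1}-K_0\tau_i>\tau$. □

**Definition 2.8.** A *network of width $\ell$* is a directed multigraph, with loops allowed. Each vertex has a space $\mathbb F^t\times\mathbb F^j$ with $j\le\ell$, whose first factor is called the *address*. Each edge carries a map from the space of its tail to the space of its head. This map must be *separable*, that is, of the form
$$T(g,u)=(g,0)+\sum_i f_i(u_i),$$
where each $f_i$ is an arbitrary vector-valued function of one symbol.

A *pure solution* picks one element at each vertex so that every edge maps its tail's element to its head's element. For $\eta>0$, an *$\eta$-solution of mass $z$* gives each vertex a table whose mass is within $\eta$ of $z$, so that $\|\mu_{\rm head}-T\mu_{\rm tail}\|_1\le\eta$ on every edge. It is *$K$-sparse* if every table is.

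Loops impose local conditions. If a vertex has a loop $T$, its entries outside the range of $T$ have total norm at most $\eta$.

## 3 Overview of the Proof

A network is a linear system whose unknowns are the table entries, and a pure solution has one nonzero entry per table. We want a network in which an unsatisfiable formula forces many tables to have more than $K$ nonzero entries, although each table has only slightly more than $K$ entries in all. As in [18], the reduction has three stages.

Verifier I lays a short PCP out on a grid and encodes it by a tensor product of lossless maps. The resulting network has about $s$ vertices and the desired soundness, but its tables are far too large.

Verifier II halves the width of any network at a cost of $\Lambda^{O(1)}$ in size, and we apply it until the width is constant. It cuts the computation on an edge into constantly many variables. Each variable is compressed to a short tag, and the lost information is added into the address. Because additions commute, all the variables can share one address. This is what keeps the table size close to $K$.

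Both stages rest on one lemma about tables on a grid. Losslessness nearly matches up the entries of neighboring tables, so an entry can be followed across the grid.

Verifier III turns the final linear system into examples. It takes a random combination of the equations and, as in [18], of a few random constraints $z_j=0$. It splits this vector into two additive shares and writes both in binary. The correlation of any halfspace with the label is then controlled by characters, and a character is a candidate solution modulo 1.

Several ideas have earlier sources.

- Indicator tables with linear consistency constraints appear in [2, 22, 23], and lossless expanders are standard in sparse recovery [5].
- Matching local lists and following them along paths is the method of list agreement testing [3, 17].
- Lemma 6.1 combines a spectral expander with a smaller lossless one, in the manner of [8, 16].
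- Treating a halfspace as a comparison between two parties comes from communication complexity [21]. The Fourier expansion of a threshold is also used in [12].

## 4 Tables on a Grid

The *faces* of $[M]^d$ are its points, axis-parallel lines and axis-parallel planes. Assume $2\le d=O(\sqrt\Lambda)$. Each face $f$ has a finite set $X_f$. For $f'\subset f$ there is a restriction map $X_f\to X_{f'}$, and these maps compose. We assume that for each line or plane, the restrictions to its points form an $O(\gamma)$-lossless family.

Some faces carry $K_0$-sparse tables $\mu_f$. A point $u$ is *intact* if every face through $u$ has a table, and for all faces $f'\subset f$ through $u$, the image of $\mu_f$ is within $\eta$ of $\mu_{f'}$ in $\|\cdot\|_1$.

Given a threshold $\tau\ge\eta$, we use the following terms.

- An *atom* is an entry of norm above $\tau$. It is *large* if its norm is above $10K_0\tau$.
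- An atom $x$ at an intact point $u$ is *rigid* if it is large and each line or plane through $u$ has exactly one atom restricting to $x$. We say that this atom lies *above* $x$.
- Two rigid atoms at points of one line are *joined* if the same atom of that line lies above both.

Let $f'\subset f$ be faces through an intact point. If restriction to $f'$ isolates $y$ among the atoms of $f$, then
$$\|\mu_{f'}(y|_{f'})-\mu_f(y)\|\le K_0\tau+\eta\le2K_0\tau.\tag{1}$$
So the values of joined atoms differ by at most $4K_0\tau$. Applying (1) from a plane to a point and to a line also gives:

$(*)$ If $x$ is rigid at $u$, then the atom above $x$ in a plane restricts to the atom above $x$ in each line of that plane through $u$.

**Lemma 4.1.** Suppose all but a $\gamma$ fraction of the points are intact. Then there are $\tau\in[\eta,B\eta]$ and a set of *good* points, which are intact and have density $1-O(d^2\sqrt\gamma)$, with the following property. Take any path of at most $d$ axis-parallel steps through good points. The chains of joined atoms along the path form a matching between the atoms at its two ends. This matching misses an $O(d^3\sqrt\gamma)$ fraction of the atoms at each end.

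*Proof.* Let $\tau=\eta(10K_0)^i$, with $i$ uniform in $\{0,\dots,\Lambda/\gamma^2\}$. Call a table *stable* if all but a $\gamma$ fraction of its atoms are large. Each unstable value of $i$ shrinks the number of atoms by a factor $1-\gamma$. So a given table is unstable with probability $O(\gamma)$.

Call $u$ good if it is intact, all tables through it are stable, and in each line or plane through it at most a $\sqrt\gamma$ fraction of the atoms are non-isolated at $u$. There are $O(d^2)$ faces through a point. By losslessness and Markov's inequality, some $\tau$ gives the stated density.

Let $u$ be good, let $f$ be a line or plane through it, and let $w_u,w_f$ be their numbers of atoms. By (1), the large isolated atoms of $f$ restrict to distinct atoms of $u$. There are at least $(1-2\sqrt\gamma)w_f$ of these. Every large atom of $u$ is the restriction of some atom of $f$, so $w_f\ge(1-\gamma)w_u$.

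It follows that all but an $O(d^2\sqrt\gamma)$ fraction of the atoms at $u$ are rigid. The atoms above them cover all but an $O(d^2\sqrt\gamma)$ fraction of the atoms of each line through $u$. This proves the claim for one step, with loss $O(d^2\sqrt\gamma)$. Composing the steps completes the proof. □

The *standard path* from $u^0$ to $u$ changes coordinates $1,\dots,d$ in this order. If $u^0$ and $u$ are independent and uniform, then every point on the path is uniform. So all its points are good with probability $1-O(d^3\sqrt\gamma)$.

## 5 Verifier I

Let the formula have $s\le2^\Lambda$ clauses, and let Theorem 2.2 produce $s'$ constraints. Put
$$d=2+\big\lceil\sqrt{\log s/\log\Lambda}\,\big\rceil.$$
Let $P$ be a prime between $\max\{\Lambda^{11},(2s')^{1/d}\}$ and twice this number. Then $P\le\Lambda^{O(d)}$, $P\le2^\Lambda$ and $P^d\le s\Lambda^{O(d)}$. By taking disjoint copies, assume there are between $P^d/4$ and $P^d/2$ constraints.

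**Routing.** Place the variables at distinct points of the grid $\mathbb F_P^d$, and do the same for the constraints. Their incidence graph is a union of $O(1)$ matchings, and each matching extends to a permutation of the grid. Every permutation of the grid is a product of $2d-1$ permutations, each of which moves points in a single direction. This is Beneš routing [4].

Give each point a *data vector* in $Z=\mathbb F_P^{O(d)}$. It holds the value of the point's variable, the values read by its constraint, and the values passing through it at each stage of each routing. The *checks* say that values are preserved along the routes, and that each constraint reads legal values that satisfy it.

Each check involves at most two points, on a common line, and each point is in $O(d)$ checks. If the formula is satisfiable, some data array passes every check. Otherwise every data array fails $\Omega(P^d)$ checks.

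**Encoding.** For $\nu\in\mathbb F_P$, define a linear map $E_\nu:\mathbb F_P^P\to\mathbb F_P^b$ with $b=\Lambda^{O(1)}$. The first coordinate of $E_\nu(y)$ is $y_\nu$. For the other coordinates, cut $y$ into chunks of length $\lfloor P/\Lambda^9\rfloor$, padding with zeros, and apply $J_\nu$ with $3\Lambda$ outputs to each chunk.

Since $(PK_0)^{1/(3\Lambda+1)}\le2$, Theorem 2.3 gives error $O(\Lambda^{-8})$ on one chunk. By Lemma 2.6, applying $E_\nu$ along one axis of any array is $\gamma$-lossless.

For a face $f$, let $X_f$ be the tensor product of $Z$ with a factor $\mathbb F_P^P$ for each free direction and a factor $\mathbb F_P^b$ for each fixed direction. The restriction that fixes a direction to $\nu$ applies $E_\nu$ on that axis. This fits Section 4.

An element of $X_f$ specifies a data vector for each point of $f$, read from the first coordinate of every fixed axis. Restriction preserves these vectors.

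**The network.** Each face has a vertex that holds the binary encoding of an element of $X_f$. No edge changes the address. Any Boolean circuit can be computed by a chain of separable maps: for each gate, append the sum of its inputs and then apply a function to that symbol. We add two kinds of chains.

- For each restriction from a plane to a line, or from a line to a point, a chain computes that restriction.
- For each face, a *test* chain computes $y\mapsto(y,\beta)$ and ends in a loop that overwrites $\beta$ by $1$. The bit $\beta$ says that $y$ is a legal encoding and, if the face is a line, that its data pass all checks on the line.

**Theorem 5.1.** The network has width $\sigma=\Lambda^{O(d)}$, and it has $P^d\Lambda^{O(d)}$ vertices and edges.

- If the formula is satisfiable, the network has a pure solution.
- Suppose the formula is unsatisfiable. Keep a set of faces, together with their tests and the chains between them, such that all but a $\gamma$ fraction of the points have every face through them kept. Then every $K_0$-sparse $\eta$-solution of mass $z$ of this subnetwork has $\|z\|\le B\eta$.

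*Proof.* All the circuits have size polynomial in $P$ and $b^d$, which gives the size bounds.

**Completeness:** Encode a data array that passes all checks, and use address $0$ everywhere.

**Soundness:** A test chain is injective, so the entries of a face that fail its test have total norm at most $B\eta$. Delete these entries and sum out the address. We now have tables on the sets $X_f$ to which Lemma 4.1 applies, with some threshold $\tau\le B\eta$.

Suppose $\|z\|>2K_0\tau$. Then every intact point has an atom. By averaging, there are a point $u^0$ and an atom at $u^0$ with the following property. For all but an $O(d^3\sqrt\gamma)$ fraction of points $u$, the atom starts a chain of joined atoms along the standard path to $u$. Call the end of this chain $x_u$.

We claim that if $u,u'$ differ only in direction $j$, and $x_u,x_{u'}$ are both defined, then they are joined. The two paths coincide before step $j$, so their atoms are joined after step $j$. Suppose the atoms are joined after step $i\ge j$, and consider the plane through them in directions $j$ and $i+1$. By $(*)$, a single atom $y$ of this plane lies above both, and the atoms after step $i+1$ are both restrictions of $y$. These two atoms are rigid, so $(*)$ shows that they are joined. The claim follows by induction.

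Give each point $u$ the data vector of $x_u$, or an arbitrary vector if $x_u$ is undefined. Atoms of lines pass all their checks. By the claim, a check can therefore fail only if it involves an undefined point. So at most $O(d^4\sqrt\gamma)P^d=O(P^d/\Lambda)$ checks fail, which contradicts unsatisfiability. □

## 6 Verifier II

We first construct lossless maps that change the address only by addition. Here the address is extended by $e$ further symbols, which count toward the width.

**Lemma 6.1.** Let $20\le\ell\le e$. There is an explicit $\gamma$-lossless family of separable maps
$$\mathbb F^{t+e}\times\mathbb F^\ell\to\mathbb F^{t+e}\times\mathbb F^{\lfloor0.9\ell\rfloor},\qquad(a,v)\mapsto(a+\phi\,w(v),\ h_\nu(v)),$$
indexed by $(\phi,\nu)\in\mathbb F^2$.

*Proof.* Outputs are padded with zeros to the stated length.

If $\ell>20t$, take $w=0$. Cut $v$ into chunks of length $2t$, and let $h_\nu$ apply $J_\nu$ with $\lceil1.5t\rceil$ outputs to each chunk. By Theorem 2.3 and Lemma 2.6, the error is $O(\Lambda^3p^{-0.1})\le\gamma$.

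Now let $\ell\le20t$. We change only the first $t+\ell$ address coordinates, so we may assume $e=\ell$. Let $h_\nu=J_\nu$ with $\lceil0.8\ell\rceil$ outputs, and let
$$w(v)=\sum_{i=1}^\ell(v_i,v_i^2,\dots,v_i^{t+\ell}).$$
Weil's bound says that a polynomial $f$ over $\mathbb F$ of degree $r\in[1,p-1]$ has $|\mathbf E_x e^{2\pi i f(x)/p}|\le r/\sqrt p$. So every nontrivial character of $w(v)$, for uniform $v$, has bias at most $(21t/\sqrt p)^\ell\le p^{-0.4\ell}$.

Fix $Y$ with $|Y|\le p^t$. Let $A_\phi$ be the set of addresses that equal $a+\phi w(v)$ for more than $p^{0.7\ell}$ elements $(a,v)\in Y$. Call those elements *crowded* at $\phi$. We have $|A_\phi|\le R:=|Y|p^{-0.7\ell}$.

For $\phi\ne\phi'$, apply the expander mixing lemma to $A_\phi$ and $A_{\phi'}$ in the Cayley graph with steps $(\phi'-\phi)w(v)$. The number of elements crowded at both is at most
$$p^\ell\big(R^2p^{-t-\ell}+p^{-0.4\ell}R\big)\le2p^{-0.1\ell}|Y|.$$
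By Cauchy–Schwarz, a random element is crowded at a random $\phi$ with probability at most $(1/p+2p^{-0.1\ell})^{1/2}\le2/\sqrt p$.

At an address outside $A_\phi$, the elements have distinct values of $v$, and there are at most $p^{0.7\ell}$ of them. On this set, Theorem 2.3 gives error $O(\Lambda^2p^{-0.1})$. The two errors sum to at most $\gamma$. □

Apply the lemma 70 times in succession, and note that $0.9^{70}<1/1000$. If the length of $v$ is above an absolute constant, we obtain an $O(\gamma)$-lossless family
$$(a,v)\mapsto(a+W_\theta(v),\ H_\theta(v)),\qquad\theta\in\Theta=\mathbb F^{140}.\tag{2}$$
The *tag* $H_\theta(v)$ is at most $1/1000$ as long as $v$. Each map (2) is a chain of 70 separable maps.

Verifier II takes a network of width $\ell$, where $\ell$ is above a large absolute constant. Put $e=\lceil\ell/20\rceil$. Pad the non-address part of every vertex to 20 blocks $u^1,\dots,u^{20}\in\mathbb F^e$. Edges ignore the padding and output zeros in it. The new vertices use addresses $a\in\mathbb F^{t+2e}$.

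**Vertices.** Replace each vertex by one *sketch* vertex for each $\theta\in\Theta^{20}$. It is meant to hold
$$S_\theta(a,u)=\Big(a+\sum_iW_{\theta_i}(u^i),\ H_{\theta_1}(u^1),\dots,H_{\theta_{20}}(u^{20})\Big).$$
The family $(S_\theta)$ is $O(\gamma)$-lossless.

**Edges.** By separability, an edge map $T$ adds some $\sum_i\omega_i(u^i)$ to the address, and its $k$th output block has the form $\sum_if_{ki}(u^i)$. Introduce variables $v_1,\dots,v_c$ for

- the input blocks;
- all partial sums of the output blocks;
- each pair consisting of a partial sum and the next input block.

There are $c<1000$ variables, each of length $e$ or $2e$. That they have the intended values is expressed by constraints of the form $v_j=f(v_i)$, where $f$ is a sum of functions of single symbols. Call $v$ *valid* if it satisfies these constraints.

Give each variable the index set $\Theta\cup\{\circ,\bullet\}$. The two new indices have empty tags. We set $W_\circ=0$. We set $W_\bullet=(\omega_i,0)$ for the input block $u^i$, and $W_\bullet=0$ for the other variables. Replace the edge by the following gadget.

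- There is a vertex for each face of the grid $(\Theta\cup\{\circ,\bullet\})^c$. A face with free directions $I$ and fixed indices $(\theta_j)_{j\notin I}$ is meant to hold the following *image* of $(a,v)$:
$$\Big(a+\sum_{j\notin I}W_{\theta_j}(v_j),\ \ (H_{\theta_j}(v_j))_{j\notin I},\ \ (v_j)_{j\in I}\Big).$$
- For each restriction that fixes one direction, there is a chain computing (2). These restrictions commute, and they meet the assumptions of Section 4.
- For each constraint $v_j=f(v_i)$, every plane in directions $i,j$ has a loop that overwrites $v_j$ by $f(v_i)$.
- Take a point with indices $\theta\in\Theta^{20}$ on the input blocks and $\circ$ elsewhere. It has an identity edge to the sketch $\theta$ of the old tail.
- Take a point with indices $\theta\in\Theta^{20}$ on the output blocks, $\bullet$ on the input blocks and $\circ$ elsewhere. It has an identity edge to the sketch $\theta$ of the old head.

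Each vertex and edge is replaced separately. So a subnetwork is transformed into the corresponding subnetwork of the output.

**Theorem 6.2.** The new network has width at most $\ell/2$. Each vertex or edge is replaced by $\Lambda^{O(1)}$ vertices and edges.

- If the old network has a pure solution, so does the new one.
- Let $4K\le K_0$. If the new network has a $K$-sparse $\eta$-solution of mass $z$, then the old one has a $2K$-sparse $B\eta$-solution of mass $z$.

*Proof.* The address extension takes $2e$ symbols, the tags at most $2e$, and the free variables at most $4e$. The total is $8e\le\ell/2$. The size bound holds because $|\Theta|=\Lambda^{O(1)}$ and $c$ is constant.

**Completeness:** For an old element $(g,u)$, take $a=(g,0)$ and give the variables their intended values.

**Soundness:** We first decode the gadget of one edge.

*Claim.* There is a $2K$-sparse table on valid pairs $(a,v)$ whose image on every face is within $B\eta$ of that face's table in $\|\cdot\|_1$.

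Increase $\eta$ by a constant factor so that all points are intact. Let $x$ be a rigid atom at a point $\theta$. It determines a pair $(a,v)$: read $v_j$ from the atom above $x$ on the line in direction $j$, and obtain $a$ by subtracting $\sum_jW_{\theta_j}(v_j)$ from the address of $x$. Then $x$ is the image of $(a,v)$.

By $(*)$, the plane atom above $x$ in directions $i,j$ contains $v_i$ and $v_j$. An atom has norm above $\eta$, so it lies in the range of every loop at its vertex. Hence $v$ is valid. Two atoms joined in direction $i$ have the same atom above them in every plane containing that direction. They therefore determine the same pair $(a,v)$.

Let $\Phi$ be the largest number of entries of norm above $\eta$ in any face. We describe a round that halves $\Phi$ at the cost of increasing $\eta$.

Apply Lemma 4.1. Choose $u^0$ so that its standard paths to all but an $o(1)$ fraction of the points contain only good points. For each rigid atom $x$ at $u^0$, take the table with the single value $\mu_{u^0}(x)$ at the pair $(a,v)$ determined by $x$. Subtract its images from all faces. We subtract at most $\Phi$ such tables. Each is exactly consistent and satisfies the loops, so the errors in these constraints do not change.

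Let $u$ be the end of one of these good paths. After the subtraction, an entry at $u$ can have norm above $4cK_0\tau$ for only two reasons: it was an unmatched atom at $u$, or it was hit by the pair of an unmatched atom at $u^0$. There are $o(\Phi)$ such entries. At any other point there are at most $2\Phi$. So the average point has $o(\Phi)$ entries of norm above $4cK_0\tau$.

We now pass from the average point to every face. Suppose some face has $w$ entries of norm above $B\eta$, for a sufficiently large $B$. By Lemma 2.7, some point has at least $w/2$ entries above a lower threshold. In general, if a point has $w'$ entries above $\tau'\ge2\eta$, then every line through it has $w'$ entries above $\tau'/(2K_0)$. By Lemma 2.7, the points of that line have on average at least $w'/2$ entries above a lower threshold. Each step lowers the threshold by a factor $2^{\Lambda^{O(1)}}$.

Doing this in directions $1,\dots,c$ shows that the average point has at least $2^{-c-1}w$ entries above $4cK_0\tau$. Since $c$ is constant, $w\le\Phi/2$.

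Repeat the round with $B\eta$ in place of $\eta$. After at most $2\Lambda+1$ rounds we have $\Phi=0$, and $\eta$ has grown by a factor $2^{\Lambda^{O(1)}}$. At most $K+K/2+\cdots\le2K$ pairs were subtracted. So all tables stayed $3K$-sparse, as the lemmas require. This proves the claim.

Project the decoded table to the address and the input blocks, and call the result $\mu$. Let $T$ act as the identity on the extra $2e$ address symbols. By the last two items of the gadget, the sketches of the tail are within $B\eta$ of $S_\theta\mu$, and those of the head are within $B\eta$ of $S_\theta T\mu$.

Thus every edge proposes a $2K$-sparse table for each of its ends. The difference of two proposals for one vertex is $4K$-sparse, and all its images under the maps $S_\theta$ have norm at most $B\eta$. By Lemma 2.7, the two proposals are within $B\eta$ of each other.

Choose one proposal for each vertex, and sum out the padding and the extra address symbols. Give an isolated vertex a single entry $z$. Since images preserve mass, this is the required solution. □

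## 7 Sparse Solutions of Linear Equations

**Theorem 7.1.** Take a formula with $s$ clauses, an integer $G\ge1$, and a sufficiently large $\Lambda\ge\log(sG)$. In deterministic time $2^{O(\Lambda)}$ one can compute an integer $k$ and a homogeneous linear system in $z_0,\dots,z_N$, with coefficients in $\{0,\pm1\}$, such that
$$N\le sG\cdot2^{O(\log^2\Lambda+\sqrt{\log s}\,\log^{3/2}\Lambda)}$$
and the following hold.

- If the formula is satisfiable, there is a $0/1$ solution with $z_0=1$ and at most $k$ other nonzero coordinates.
- Suppose the formula is unsatisfiable, and let $z\in\mathbb A^{N+1}$ and $\eta>0$. If every equation $E$ has $\|E(z)\|\le\eta$, and fewer than $Gk$ of $z_1,\dots,z_N$ have norm above $\eta$, then $\|z_0\|\le B\eta$.

*Proof.* Run Verifier I. Then apply Verifier II until the width is constant. This takes at most $\log\sigma=O(d\log\Lambda)$ applications. So the final network has $k\le Q_1P^d$ vertices, for a bound $Q_1=2^{O(d\log^2\Lambda)}$ that does not depend on $t$.

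Put $K=\lceil GQ_1P^2/\gamma\rceil$, and let $t\ge20$ be least with $p^t\ge4\sigma K$. Then $K_0\le G\cdot2^{O(d\log^2\Lambda)}\le2^{2\Lambda}$.

The variables $z_1,\dots,z_N$ are the table entries. The equations say that every table has mass $z_0$, and that $\mu_{\rm head}=T\mu_{\rm tail}$ entry by entry on every edge. We have $N\le kK_0p^{O(1)}$, which gives the stated bound.

**Completeness:** Take the indicator tables of a pure solution.

**Soundness:** Set all table entries of norm at most $\eta$ to zero. This leaves an $O(N\eta)$-solution of mass $z_0$. Fewer than $Gk/K\le\gamma P^{d-2}$ of its tables fail to be $K$-sparse.

Charge each table to the face of Verifier I from whose vertex, test or outgoing chains it descends. Discard every face charged with a table that is not $K$-sparse. A face has at most $P^2$ points, so at most a $\gamma$ fraction of the points lie in discarded faces.

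Apply Theorem 6.2 repeatedly to the subnetwork of kept faces. It gives a $\sigma K$-sparse $B\eta$-solution of mass $z_0$. Theorem 5.1 completes the proof. □

Giving a field the discrete metric shows that, for an unsatisfiable formula, every solution over that field with $z_0=1$ has at least $Gk$ nonzero coordinates. Taking $\log G=\lceil s^\alpha\rceil$ for a constant $\alpha>0$ gives the gap stated in Section 1.1.

## 8 Verifier III

Let $0<\varepsilon,\delta\le1/20$, and let $\lambda\ge\log(s/(\varepsilon\delta))$ be a sufficiently large integer. Apply Theorem 7.1 with $G=\lceil\lambda^2/\varepsilon\rceil$ and $\Lambda=2\lambda$. From now on, $B$ is the bound in that theorem. Put $\zeta=2^{-10\lambda}$ and $H=\lceil B/\zeta^2\rceil$. We identify each equation $E$ with its coefficient vector, and write $\mathbf e_j$ for the unit vectors.

The verifier proceeds as follows.

- Put each $j\in[N]$ into a set $J$ independently with probability $\varepsilon/(20k)$. The *tested forms* are all the equations and the coordinates $z_j$ with $j\in J$.
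- With independent uniform coefficients $\xi\in\{0,\dots,H-1\}$, form the vector
$$r=\sum_E\xi_EE+\sum_{j\in J}\xi_j\mathbf e_j.$$
- *For integer examples:* output the pair consisting of $r$ with label $0$ and $r+\mathbf e_0$ with label $1$.
- *For Boolean examples:* choose $y\in\{0,1\}$ and $\rho\in\mathbb Z_D^{N+1}$ uniformly. Output, with label $y$, the binary digits of $\rho$ and of $\rho'=\rho+r+y\mathbf e_0\bmod D$.

Here $D=2^{\lambda^{O(1)}}$ is a power of two that exceeds $H$ and every possible value of $20(\|r\|_1+1)/\varepsilon$. The Boolean examples have $n'=2(N+1)\log D$ coordinates.

**Theorem 8.1.**

- If the formula is satisfiable, then for each kind of example some halfspace errs with probability at most $\varepsilon/10$.
- If it is unsatisfiable, every halfspace labels the Boolean example correctly with probability at most $1/2+O(n'\zeta)$. Every halfspace separates the two integer examples with probability at most $2\zeta$.

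*Proof.* **Completeness:** Let $z$ be the sparse solution. With probability at least $1-\varepsilon/20$, the set $J$ misses its support. In that case $\langle z,r+y\mathbf e_0\rangle=y$, so the halfspace $\langle z,\cdot\rangle\ge1/2$ is correct on both integer examples.

In a Boolean example, some coordinate wraps around modulo $D$ with probability at most $\varepsilon/20$. Outside these two events, $\langle z,\rho'-\rho\rangle=y$. This expression is linear in the binary digits.

**Soundness:** The set $J$ misses any fixed set of $Gk$ coordinates with probability at most $e^{-\lambda^2/20}\le\zeta$.

Consider integer examples and a halfspace with weights $w$. If $w_0=0$, it never separates the pair. Otherwise apply Theorem 7.1 over $\mathbb R$ with $\eta=|w_0|/(2B)$. With probability at least $1-\zeta$, some tested form has absolute value above $\eta$ at $w$. Separating the pair requires $\langle w,r\rangle$ to lie in a fixed interval of length $|w_0|$. Over the coefficient of that form, this has probability at most $(2B+1)/H\le\zeta$.

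For Boolean examples, write $\chi(x)=e^{2\pi ix}$. We first show that every $\psi\in(\mathbb R/\mathbb Z)^{N+1}$ satisfies
$$\big|\mathbf E\,(-1)^y\chi(\langle\psi,r+y\mathbf e_0\rangle)\big|=\tfrac12|1-\chi(\psi_0)|\cdot\big|\mathbf E\,\chi(\langle\psi,r\rangle)\big|\le4\zeta.\tag{3}$$
This is immediate if $\|\psi_0\|\le\zeta$. Otherwise apply Theorem 7.1 over $\mathbb R/\mathbb Z$ with $\eta=\zeta/B$. With probability at least $1-\zeta$, some tested form takes a value $\alpha$ with $\|\alpha\|>\eta$. Its coefficient contributes a factor $|\mathbf E\,\chi(\xi\alpha)|\le1/(2H\eta)\le\zeta$. This proves (3).

Let $A,A'$ be complex functions on $\mathbb Z_D^{N+1}$ bounded by $1$. Expand them in characters and average over $\rho$. By (3), Cauchy–Schwarz and Parseval,
$$\big|\mathbf E\,(-1)^yA(\rho)A'(\rho')\big|\le4\zeta\sum_\psi|\hat A(-\psi)|\,|\hat A'(\psi)|\le4\zeta.\tag{4}$$

A halfspace on the digits has the form $h=\mathbf 1[f(\rho)\ge f'(\rho')]$. Replace the values of $f$ and $f'$ by their ranks in the union of the two ranges. They are now integers in $[L]$, with $L\le2^{n'+1}$. Then $h$ is the indicator of an interval of $\mathbb Z_{2L}$, evaluated at $f(\rho)-f'(\rho')$.

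The Fourier coefficients of an interval have absolute sum $O(\log2L)=O(n')$. Each character of $f(\rho)-f'(\rho')$ is a product of the kind in (4). So $|\mathbf E\,(-1)^yh|=O(n'\zeta)$. Since the agreement of $h$ is $1/2-\mathbf E\,(-1)^yh$, the proof is complete. □

## 9 Hardness of HS-MA: Combining the Verifiers

**Theorem 9.1 (Main Result).** There is an absolute constant $C$ for which the following holds. Take a 3SAT formula with $s$ clauses, rationals $0<\varepsilon,\delta\le1/20$, and integers $n,m\ge2$ with $m$ even. Put $\lambda=\lceil\log(nm)\rceil$ and
$$Q=2^{C(\log^2\lambda+\sqrt{\log s}\,\log^{3/2}\lambda)}.$$

1. If $\varepsilon\min\{n,\delta^2m\}\ge sQ$, the formula reduces to HS-MA$(1-\varepsilon,1/2+\delta)$ with $m$ examples in $\{0,1\}^n$.
2. If $\varepsilon\min\{n,\delta m\}\ge sQ$, it reduces to HS-MA$_{\mathbb Z}(1-\varepsilon,1/2+\delta)$ with $m$ examples in $\mathbb Z^n$, whose entries have $\lambda^{O(1)}$ bits.

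Both reductions are randomized, run in time $\mathrm{poly}(n,m)$, and succeed with probability at least $2/3$.

*Proof.* Either hypothesis gives $\lambda\ge\log(s/(\varepsilon\delta))$. For large $C$, it also forces $\lambda$ to be large. So Section 8 applies. Choose $C$ so that $N+1\le n'\le sQ/(\varepsilon\lambda^2)$.

Draw $m$ independent Boolean examples, or $m/2$ independent integer pairs, and pad them with zeros to dimension $n$. Two examples from independent draws coincide with probability at most $1/H$. Since $m^2/H=o(1)$, the positive and negative examples are disjoint with high probability.

**Completeness:** By Theorem 8.1 and Markov's inequality, with probability at least $0.9$ some halfspace errs on at most $\varepsilon m$ examples.

**Soundness:** In case 1, $O(n'\zeta)\le\delta/4$ and $m\ge\lambda^2n'/\delta^2$. The padding is constant, so halfspaces have VC dimension at most $n'+1$ on these examples. By Fact 2.4(1), with probability $0.99$ every halfspace has agreement below $1/2+\delta$.

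In case 2, the set of $r$ whose pair is separated by a given halfspace is a symmetric difference of two halfspaces. These sets have VC dimension $O(N)$ and probability at most $2\zeta\le\delta/4$. Also $m\ge\lambda^2N/\delta$. By Fact 2.4(2), with probability $0.99$ every halfspace separates less than a $\delta$ fraction of the pairs. On each remaining pair it labels exactly one example correctly. □

**Corollary 9.2.** Suppose that, for some $\alpha>0$, 3SAT has no randomized algorithm running in time $O(2^{s^\alpha})$. Then there is a constant $C'$ such that, for every constant $A>0$,
$$\text{HS-MA}\Big(1-\frac{2^{C'(\log\log n)^2}}{n},\ \frac12+\frac1{n^A}\Big)$$
has no randomized polynomial-time algorithm.

*Proof.* Take $n=2^{\lceil s^{\alpha/2}\rceil}$ and $m=2\lceil n^{2A+1}\rceil$. For large $s$, both $\log s$ and $\log\lambda$ are $O_\alpha(\log\log n)$. So $sQ\le2^{C'(\log\log n)^2}$, with $C'$ depending only on $\alpha$. By Theorem 9.1(1), a polynomial-time algorithm would solve 3SAT in time $2^{O(s^{\alpha/2})}$. □

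**Corollary 9.3.** Fix rationals $a,b\ge0$ and $c>0$. Consider instances with $m$ examples, dimension $n=\lceil m^c\rceil$, noise $\varepsilon=m^{-a}/20$ and advantage $\delta=m^{-b}/20$. Let
$$\kappa=\min\{c,1-b\}-a.$$

1. HS-MA$_{\mathbb Z}(1-\varepsilon,1/2+\delta)$ has a randomized algorithm running in time $2^{O(m^\kappa\log m)}$ times a polynomial. This is polynomial time if $\kappa\le0$.
2. If $\kappa>0$, the problem is NP-hard under randomized reductions. Moreover, an algorithm running in time $2^{m^{\kappa-\alpha}}$ times a polynomial, with $\alpha>0$, would solve 3SAT in randomized time $2^{O(s^{1-\alpha'})}$ for some $\alpha'>0$.
3. Part 2 holds on the hypercube with $\min\{c,1-2b\}-a$ in place of $\kappa$.

*Proof.* Part 1 is Theorem A.1. For part 2, take $0<\alpha<\kappa$ and $m=2\lceil s^{1/(\kappa-\alpha/2)}\rceil$. Then $Q=m^{o(1)}$, so Theorem 9.1(2) applies for large $s$ and runs in time polynomial in $s$. Also $m^{\kappa-\alpha}=O(s^{1-\alpha'})$ for some $\alpha'>0$. Part 3 follows in the same way from Theorem 9.1(1). □

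## References

[1] N. Alon, R. Panigrahy, S. Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. *APPROX-RANDOM*, 2009.

[2] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS* 54(2), 1997.

[3] M. Bafna, D. Minzer. Characterizing direct product testing via coboundary expansion. arXiv:2308.09668.

[4] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[6] A. Bhattacharyya, S. Ghoshal, R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018.

[7] N. Bitansky, P. Harsha, Y. Ishai, R. Rothblum, D. Wu. Dot-product proofs and their applications. *FOCS*, 2024.

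[8] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.

[9] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[10] I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.

[11] I. Dinur. The PCP theorem by gap amplification. *JACM* 54(3), 2007.

[12] H. Esfandiari, M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

[13] V. Feldman, P. Gopalan, S. Khot, A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* 39(2), 2009.

[14] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* 41(6), 2012.

[15] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

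[16] L. Golowich. New explicit constant-degree lossless expanders. ECCC TR23-089.

[17] R. Gotlib, T. Kaufman. List agreement expansion from coboundary expansion. arXiv:2210.15714.

[18] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39(2), 2009.

[19] I. Kalev, A. Ta-Shma. Unbalanced expanders from multiplicity codes. *APPROX-RANDOM*, 2022.

[20] M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.* 22(4), 1993.

[21] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[22] OpenAI. Closest vector problem. Chapter 7 of a technical report, August 2026.

[23] Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Preprint, August 2026.

[24] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. arXiv:2207.14030.

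[25] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## A Matching Algorithms

The first bound below is the familiar sampling algorithm. The second finds a small subspace on which to run it.

**Theorem A.1.** Let $0<\varepsilon,\delta\le1/20$. Suppose some halfspace errs on at most $\varepsilon m$ of $m$ given examples in $\mathbb Q^n$. A randomized algorithm finds a halfspace with agreement at least $1/2+\delta$ in time
$$\min\big\{2^{O(\varepsilon n)},\ m^{O(\varepsilon\delta m)}\big\}$$
times a polynomial in the input length.

*Proof.* Replace each example $x$ by the vector $v=\pm(x,1)$, with the sign given by its label. We seek $w$ with $\langle w,v\rangle>0$ for many $v$. Fix a $w^*$ that fails on at most $\varepsilon m$ vectors, and call those vectors *bad*. Agreement can be checked, so it suffices to bound the success probability of one polynomial-time trial.

*Sampling.* Suppose a collection of vectors spans dimension $r$, and a fraction $\varphi\le1/4$ of it is bad. A sample of $O(r)$ vectors avoids the bad ones with probability $2^{-O(\varphi r)}$. In that case linear programming finds a $w$ that is correct on the sample. By Fact 2.4(2), with constant probability $w$ is correct on $90\%$ of the vectors that are not bad, and hence on $2/3$ of the collection. Using all the vectors gives the first bound.

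*Restricting to a subspace.* Put $h=6\delta m\le m/2$. Suppose a subspace $W$ contains at least $h$ of the vectors, and $w$ is correct on $2/3$ of those. Choose a linear form $u$ that vanishes on $W$ and on no given vector outside $W$. For large $R$, one of $w\pm Ru$ is correct on at least half of the outside vectors. It is then correct on at least $m/2+h/6=(1/2+\delta)m$ vectors in all.

*Finding the subspace.* Start with $W=0$. While $W$ contains fewer than $h$ vectors, partition the outside vectors $v$ into classes according to $\operatorname{span}(W,v)$. Select a *pool* of classes as described below, pick a uniform vector from the pool, and extend $W$ by it. This absorbs exactly that vector's class. The final dimension is at most $\lceil h\rceil$.

Let $\varphi_i$ be the bad fraction of the class absorbed at step $i$, and let $\varphi$ be the bad fraction of the vectors in the final $W$. Put $L=\lfloor\log m\rfloor+1$.

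Suppose first that $\varepsilon L>1/64$. Let the pool contain all outside vectors. Given the past, $\mathbf E\varphi_i\le2\varepsilon$, so $\varphi_i\le1/4$ with probability at least $0.6$. With probability $2^{-O(h+1)}$, this holds at every step and the sampling trial in $W$ succeeds. Since $h\le64\varepsilon Lh$, this gives the second bound.

Now suppose $\varepsilon L\le1/64$. At step $i$, let the pool consist of the classes whose sizes lie in $[2^j,2^{j+1})$, with $j$ chosen to maximize the number of vectors in the pool. The pool has at least $m/(2L)$ vectors. So, given the past, $\mathbf E\varphi_i\le2\varepsilon L$.

Put $q_i=\min\{2^j,h\}$. This number is determined before the random choice at step $i$, and $\sum_iq_i\le2h$ always. The class absorbed at step $i$ makes up at most a $2q_i/h$ fraction of the vectors in the final $W$. Therefore
$$\mathbf E\varphi\le\frac2h\,\mathbf E\sum_iq_i\varphi_i\le8\varepsilon L.$$
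With probability at least $1/2$, we have $\varphi\le16\varepsilon L\le1/4$. The sampling trial in $W$ then succeeds with probability $\Omega(2^{-O(\varepsilon L(h+1))})\ge m^{-O(1+\varepsilon\delta m)}$. □
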